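\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\As}{\mathscr{A}^s_{cl}}
\newcommand{\ppi}{{\boldsymbol{\pi}}}
\newcommand{\tpi}{{\tilde{\boldsymbol{\pi}}}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Short Convergence Proof of Policy Iteration\\ for the Exploratory Optimal Dividend Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bai, Gamage, Ma and Wang that the {\it Policy Iteration Algorithm} (PIA) for the entropy-regularized dividend problem converges to the value function and to the optimal policy. One explicit subsolution shows that the normalized uniform error of the values satisfies $\eps_{n+1}\le \eps_n-1+e^{-\eps_n}$. This replaces the a priori estimates of the iterates, the compactness argument and the identification of the limit. The remaining tools are It\^o's formula and elementary facts about ODEs. The proof needs no relation among the model parameters, and it gives convergence uniformly on the half line, at a super-exponential rate, for every positive discount rate.
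\end{abstract}

\noindent{\bf Keywords.} Optimal dividends, entropy regularization, policy improvement, rate of convergence.

\smallskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 93E35; 91G50; 49M15.

\section{Introduction}

In the dividend problem of de Finetti \cite{dF}, a company chooses how fast to distribute its surplus, knowing that all payments end at ruin. For a Brownian surplus and a bounded payment rate, Asmussen and Taksar \cite{AT} found an optimal threshold strategy, whose threshold depends on the drift and the volatility. With a view to learning the strategy when these are unknown, Bai, Gamage, Ma and Wang \cite{BGMW} studied an {\it exploratory} version, in which the rate is randomized and its entropy is rewarded. Their central theoretical result, \cite[Theorem 4.6]{BGMW}, says that the values $v_n$ produced by the PIA increase to the value function $V$, and that the policies converge to the optimal one. Our purpose is to prove this theorem more simply. The martingale loss and the numerical scheme in \cite[\S\S5--6]{BGMW} are separate matters, which we do not revisit.

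The difficulty is that the reward of each policy contains an entropy term depending on the derivative of the previous value. The usual remedy is to bound the derivatives of $v_n$ uniformly in $n$, extract a limit by the Arzel\`a--Ascoli theorem, and show that the limit solves the HJB equation. This is the route of \cite{BGMW}, which bases the uniform bound on the H\"older and Sobolev estimates of Huang, Wang and Zhou \cite{HWZ}. The simplest earlier proof we know for problems of this type is that of Ma, Wang and Zhang \cite{MWZ}. It is set in the whole space, with no ruin time, and estimates the derivatives by Bismut--Elworthy--Li formulae. It yields a super-exponential rate when the discount rate is large (see also \cite{TWZ} for an exponential rate), and it uses compactness otherwise. More recently, finite horizon problems with exit or absorption and a controlled diffusion coefficient were treated in \cite{Miao,DWYZ}, by applying parabolic estimates to the Bellman residual. Wang and Zhou \cite{WZ} obtain algebraic rates for unbounded coefficients by comparing the error with the gain in one step.

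Our proof differs from the usual one in two respects. First, the values are shown to converge before any derivative is estimated along the iteration. Let $a$ be the maximal dividend rate, $\lambda$ the temperature, $\sigma$ the volatility, and $\kappa=a^2/(4\lambda\sigma^2)$. The chain rule shows that
\[
v_n+\frac{e^{\kappa(V-v_n)}-1}{\kappa\, e^{\eps_n}},\qquad\text{where }\ \eps_n:=\kappa\sup_{x\ge0}\,(V-v_n)(x),
\]
is a subsolution of the linear equation satisfied by $v_{n+1}$. This gives at once both $v_n\le v_{n+1}$ and
\begin{equation}\label{intro}
\eps_{n+1}\le \eps_n-1+e^{-\eps_n},
\end{equation}
so that $\eps_n\to0$. The convergence of the policies then comes from the mean value theorem. Second, one shooting argument solves both the HJB equation and the policy evaluation equations. It takes the place of the stable manifold theorem, Perron's method, viscosity comparison, dynamic programming and Schauder estimates, all of which are used in \cite{BGMW}.

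Several ingredients are old. The interpretation of policy iteration as a monotone Newton method is due to Kalaba \cite{Kal} and Puterman and Brumelle \cite{PB}; see \cite{Eloe} for ODEs on unbounded domains. Bounding the Newton remainder both linearly and quadratically appears in \cite{MWZ,GGKTZ}, and our recursion \eqref{drec} for the derivatives, together with its use in Corollary \ref{rate}, follows the pattern of \cite[Lemma 2.5]{MWZ}. Absorbing a squared gradient by an exponential is the Hopf--Cole device, familiar from equations with quadratic growth (cf.\ \cite{Kob}). Lemma \ref{interp} is a form of Landau's interpolation inequality, and the shooting and verification arguments are classical. What we have not found in the literature is the subsolution above and the resulting inequality \eqref{intro}.

We set up the problem in \S2 and solve the HJB and evaluation equations in \S3. The inequality \eqref{intro} and the convergence theorem are proved in \S4. The Appendix recovers the monotonicity and concavity of $V$, which the convergence proof does not use.

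\section{Preliminaries and Problem Formulation}

Fix $\mu\in\R$ and $\sigma,a,c,\lambda>0$, and put
\[
\beta:=|\mu|+a,\qquad \kappa:=\frac{a^2}{4\lambda\sigma^2}.
\]
The conditions $a>\max\{1,2\mu\}$ and $\mu>\max\{c,\sigma^2/2\}$ of \cite[Assumption 2.4]{BGMW} will not be needed. We write $\|\cdot\|$ for the supremum norm on $\R_+=[0,\infty)$, and $C^k_b$ for the functions in $C^k(\R_+)$ that are bounded together with their first $k$ derivatives. For a probability density $\rho$ on $[0,a]$, the drift and the reward are
\[
b(\rho):=\mu-\int_0^a w\rho(w)\,dw,\qquad r(\rho):=\int_0^a\big(w-\lambda\ln\rho(w)\big)\rho(w)\,dw\in[-\infty,\infty).
\]
Note that $|b(\rho)|\le\beta$.

Let $W$ be a Brownian motion with its augmented filtration. Given $x\ge0$ and a progressively measurable process $\pi=\{\pi_t\}$ of probability densities on $[0,a]$, the surplus and the ruin time are
\[
X_t=x+\int_0^t b(\pi_s)\,ds+\sigma W_t,\qquad \tau=\inf\{t>0:X_t<0\}.
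\]
We call $\pi$ {\it admissible}, and write $\pi\in\sA(x)$, if $\E\int_0^\tau e^{-ct}|r(\pi_t)|\,dt<\infty$. The payoff and the value function are
\[
J(x,\pi):=\E\int_0^\tau e^{-ct}r(\pi_t)\,dt,\qquad V(x):=\sup_{\pi\in\sA(x)}J(x,\pi).
\]

\begin{defn}[cf.\ {\cite[Definition 4.1]{BGMW}}]
The class $\As$ of {\it strongly admissible} feedback policies consists of the families of probability densities $\ppi(\cdot,x)$, $x\ge0$, such that $\ppi(w,x)$ lies between two positive constants and is Lipschitz in $x$, uniformly in $w\in[0,a]$.
\end{defn}

For $\ppi\in\As$ the functions $b^\ppi(x):=b(\ppi(\cdot,x))$ and $r^\ppi(x):=r(\ppi(\cdot,x))$ are bounded and Lipschitz. Set $\ppi(\cdot,x)=\ppi(\cdot,0)$ for $x<0$, which has no effect before ruin. Then $dX_t=b^\ppi(X_t)dt+\sigma dW_t$, $X_0=x$, has a unique strong solution, and $\pi_t=\ppi(\cdot,X_t)$ belongs to $\sA(x)$. Its payoff is denoted by $J(x,\ppi)$.

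The {\it Gibbs function} and the Hamiltonian are
\[
G(w,y):=\frac{e^{wy/\lambda}}{\int_0^a e^{sy/\lambda}\,ds},\qquad f(p):=\mu p+\lambda\ln\int_0^a e^{w(1-p)/\lambda}\,dw .
\]
Since $G$ is smooth and positive, $G(w,\varphi(x))$ is a strongly admissible policy for every $\varphi\in C^1_b$.

\begin{lem}\label{gibbs}
Let $p,q\in\R$ and let $\rho$ be a probability density on $[0,a]$.

{\rm(i)} $b(\rho)p+r(\rho)\le f(p)$, with equality if and only if $\rho=G(\cdot,1-p)$ a.e.

{\rm(ii)} If $\rho=G(\cdot,1-q)$, then $f'(q)=b(\rho)$ and
\[
f(p)-b(\rho)p-r(\rho)\le\min\big\{a|p-q|,\ \tfrac12\kappa\sigma^2|p-q|^2\big\}.
\]
\end{lem}

\begin{proof}
(i) Since $\lambda\ln G(w,1-p)=w(1-p)+\mu p-f(p)$, we have
\[
f(p)-b(\rho)p-r(\rho)=\lambda\int_0^a\rho(w)\ln\frac{\rho(w)}{G(w,1-p)}\,dw,
\]
and the claim is Jensen's inequality.

(ii) Differentiation shows that $f'(q)=b(\rho)\in[\mu-a,\mu]$ and that $\lambda f''(q)$ is the variance of $\rho$, which is at most $a^2/4$. As $q$ is arbitrary, $f'$ has oscillation at most $a$ and $f''\le\kappa\sigma^2$. By the equality case of (i), the quantity to be estimated is $f(p)-f(q)-f'(q)(p-q)$. Both bounds now follow from Taylor's formula.
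\end{proof}

For $u\in C^2(\R_+)$ and $\ppi\in\As$ we define the HJB operator and the evaluation operator
\[
F[u]:=\tfrac12\sigma^2u''+f(u')-cu,\qquad F^\ppi[u]:=\tfrac12\sigma^2u''+b^\ppi u'+r^\ppi-cu .
\]
Lemma \ref{gibbs} says that $F^\ppi[u]\le F[u]$ always, and that for $v\in C^2_b$ and $\tpi(w,x)=G(w,1-v'(x))$,
\begin{equation}\label{gap}
0\le F[u]-F^\tpi[u]\le\min\big\{a|u'-v'|,\ \tfrac12\kappa\sigma^2|u'-v'|^2\big\}.
\end{equation}

\section{The Value Function and the Value of a Policy}

In this section we show that $V$ and $J(\cdot,\ppi)$ are classical solutions of $F[u]=0$ and $F^\ppi[u]=0$, respectively. We start with two facts from calculus.

\begin{lem}\label{interp}
Let $u\in C^2(\R_+)$ be bounded, and suppose that $|\frac12\sigma^2u''-cu|\le\beta|u'|+B$ for a constant $B\ge0$. Then $u\in C^2_b$ and
\[
\|u'\|\le C_0\|u\|+\frac{B}{2\beta},\qquad\text{where }\ C_0:=\frac{18\beta}{\sigma^2}+\frac{c}{2\beta}.
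\]
\end{lem}

\begin{proof}
Let $I\subset\R_+$ be any closed interval of length $h=\sigma^2/(6\beta)$, and let $m=\max_I|u'|$. By the mean value theorem $|u'|\le2\|u\|/h$ at some point of $I$. Hence
\[
m\le\frac{2\|u\|}{h}+h\max_I|u''|\le\frac{12\beta}{\sigma^2}\|u\|+\frac{\beta m+c\|u\|+B}{3\beta}.
\]
Solving for $m$ gives the estimate. The hypothesis then bounds $u''$.
\end{proof}

\begin{lem}\label{shoot}
Let $H:\R_+\times\R\to\R$ be continuous, with $|H(x,p)-H(x,q)|\le\beta|p-q|$ and $B:=\|H(\cdot,0)\|<\infty$. Then there is $u\in C^2_b$ such that
\[
\tfrac12\sigma^2u''+H(x,u')-cu=0\ \text{ on }\R_+,\qquad u(0)=0.
\]
\end{lem}

\begin{proof}
The equation is globally Lipschitz in $(u,u')$. So for each $\alpha\in\R$ it has a solution $u_\alpha$ on $\R_+$ with $u_\alpha(0)=0$ and $u_\alpha'(0)=\alpha$, and $u_\alpha(x)$ is continuous in $\alpha$. Thus the sets
\[
S_\pm:=\{\alpha\in\R:\ \pm u_\alpha(x)>B/c\ \text{ for some }x>0\}
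\]
are open.

They are nonempty. Indeed, Gronwall's inequality gives $K\ge1$, independent of $\alpha$, with $|u_\alpha''|\le K(1+|\alpha|)$ on $[0,1]$. Hence $|u_\alpha(1/K)-\alpha/K|\le(1+|\alpha|)/(2K)$, and $u_\alpha(1/K)\to\pm\infty$ as $\alpha\to\pm\infty$.

They are also disjoint. Since $u_\alpha(0)=0$, for $\alpha\in S_+\cap S_-$ the function $u_\alpha$ would have an interior local maximum above $B/c$ or an interior local minimum below $-B/c$. At such a point $\frac12\sigma^2u_\alpha''=cu_\alpha-H(x,0)$ has the wrong sign.

As $\R$ is connected, some $\alpha$ lies in neither set. Then $\|u_\alpha\|\le B/c$, and $u_\alpha\in C^2_b$ by Lemma \ref{interp}.
\end{proof}

\begin{prop}\label{verif}
{\rm(i)} If $\ppi\in\As$, then $v=J(\cdot,\ppi)$ satisfies $v\in C^2_b$, $v(0)=0$ and $F^\ppi[v]=0$.

{\rm(ii)} If $\ppi\in\As$, $u\in C^2_b$, $u(0)=0$ and $F^\ppi[u]\ge0$, then $u\le J(\cdot,\ppi)$.

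{\rm(iii)} $V\in C^2_b$, $V(0)=0$ and $F[V]=0$. The policy $\ppi^*(w,x):=G(w,1-V'(x))$ belongs to $\As$ and is optimal, that is, $J(\cdot,\ppi^*)=V$.
\end{prop}

\begin{proof}
Let $u\in C^2_b$ with $u(0)=0$, and let $\pi\in\sA(x)$. Apply It\^o's formula to $e^{-ct}u(X_t)$ on $[0,\tau\wedge T]$. The stochastic integral has mean zero. The terminal value has modulus at most $e^{-cT}\|u\|$, because $X_\tau=0$ on $\{\tau<\infty\}$. Letting $T\to\infty$ by dominated convergence and adding $J(x,\pi)$, we get
\begin{equation}\label{ito}
J(x,\pi)-u(x)=\E\int_0^\tau e^{-ct}\Big[\tfrac12\sigma^2u''(X_t)+b(\pi_t)u'(X_t)+r(\pi_t)-cu(X_t)\Big]dt .
\end{equation}
For a feedback policy $\ppi\in\As$ the bracket equals $F^\ppi[u](X_t)$, which proves (ii). For (i), take $u$ from Lemma \ref{shoot} with $H(x,p)=b^\ppi(x)p+r^\ppi(x)$. The bracket vanishes, so $J(\cdot,\ppi)=u$.

For (iii), take $u$ from Lemma \ref{shoot} with $H(x,p)=f(p)$, noting that $|f'|\le\beta$. By Lemma \ref{gibbs}(i) the bracket is at most $F[u](X_t)=0$ for every $\pi\in\sA(x)$, and it is zero for the strongly admissible policy $G(w,1-u'(x))$. Hence $V=u$ and this policy is optimal.
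\end{proof}

The same argument, with Lemma \ref{interp}, shows that $V$ is the only bounded classical solution of $F[u]=0$, $u(0)=0$. By the equality case of Lemma \ref{gibbs}(i), it also shows that every optimal control agrees a.e.\ with $\ppi^*(\cdot,X_t)$ before ruin. For completeness we record the shape of $V$, as in \cite[Proposition 3.2]{BGMW}.

\begin{prop}\label{shape}
Suppose that $f(0)>0$, which is the case when $a\ge1$. Then $V'>0$ and $V''<0$ on $\R_+$, and $(V(x),V'(x))\to(f(0)/c,0)$ as $x\to\infty$.
\end{prop}

The proof is in the Appendix. Nothing in \S4 depends on it.

\section{Policy Update and Its Convergence}

We first strengthen the Policy Improvement Theorem \cite[Theorem 4.4]{BGMW} by saying how much of the error one update removes. Define
\[
\Phi(t):=t-1+e^{-t},\qquad t\ge0 .
\]

\begin{thm}\label{improve}
Let $\ppi\in\As$ and $v=J(\cdot,\ppi)$. Let $\tpi(w,x)=G(w,1-v'(x))$ and $\tilde v=J(\cdot,\tpi)$. Then
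\[
v\le\tilde v\le V\qquad\text{and}\qquad \kappa\|V-\tilde v\|\le\Phi\big(\kappa\|V-v\|\big).
\]
\end{thm}

\begin{proof}
By Proposition \ref{verif}, $v$ and $V$ belong to $C^2_b$ and vanish at $0$. In particular $\tpi\in\As$, and $v,\tilde v\le V$ by the definition of $V$. Put $g=V-v$, $M=\|g\|$, and
\[
z:=v+\psi(g),\qquad\text{where }\ \psi(t):=\frac{e^{\kappa t}-1}{\kappa\,e^{\kappa M}} .
\]
Then $z\in C^2_b$ and $z(0)=0$. For $t\in[0,M]$ we have $0<\psi'(t)\le1$, $\psi''(t)=\kappa\psi'(t)$, and, by convexity, $0\le\psi(t)\le t\psi'(t)$. Writing $\theta:=\psi'(g)\in(0,1]$, we find
\[
z'=(1-\theta)v'+\theta V',\qquad z''=(1-\theta)v''+\theta V''+\kappa\theta\,|g'|^2,
\]
and therefore
\begin{equation}\label{key}
F^\tpi[z]=(1-\theta)\,F^\tpi[v]+\theta\Big(F^\tpi[V]+\tfrac12\kappa\sigma^2|g'|^2\Big)+c\big(\theta g-\psi(g)\big).
\end{equation}
All three terms on the right are nonnegative. Indeed, $\psi(g)\le\theta g$, while \eqref{gap} gives
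\[
F^\tpi[v]=F[v]\ge F^\ppi[v]=0\qquad\text{and}\qquad F^\tpi[V]+\tfrac12\kappa\sigma^2|g'|^2\ge F[V]=0 .
\]
Proposition \ref{verif}(ii) now yields $\tilde v\ge z\ge v$. Since $t-\psi(t)$ is nondecreasing on $[0,M]$,
\[
0\le V-\tilde v\le g-\psi(g)\le M-\psi(M)=\Phi(\kappa M)/\kappa .\qedhere
\]
\end{proof}

Starting from any $\ppi_0\in\As$, the PIA produces the {\it learning sequence}
\begin{equation}\label{pia}
v_n:=J(\cdot,\ppi_n),\qquad \ppi_{n+1}(w,x):=G(w,1-v_n'(x)),\qquad n\ge0 .
\end{equation}
By Proposition \ref{verif}(i) and induction, $\ppi_n\in\As$ and $v_n\in C^2_b$ for all $n$. The initial policies used in \cite{BGMW} are $G(w,c_0(x))$ with $c_0\in C^1_b$, so our main result contains \cite[Theorem 4.6]{BGMW}.

\begin{thm}\label{main}
Let $\mu\in\R$, $\sigma,a,c,\lambda>0$ and $\ppi_0\in\As$. Then $v_n\uparrow V$ and $v_n'\to V'$ uniformly on $\R_+$, and $\ppi_n$ converges to the optimal policy $\ppi^*$ uniformly on $[0,a]\times\R_+$.
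\end{thm}

\begin{proof}
Put $g_n=V-v_n$, $\eps_n=\kappa\|g_n\|$ and $d_n=\|g_n'\|$. By Theorem \ref{improve}, $v_n\le v_{n+1}\le V$ and $\eps_{n+1}\le\Phi(\eps_n)$. Thus $\eps_n$ decreases to some $\eps\ge0$ with $\eps\le\eps-1+e^{-\eps}$, which forces $\eps=0$.

Next, since $F^{\ppi_{n+1}}[v_{n+1}]=0=F[V]$, we have
\[
\tfrac12\sigma^2g_{n+1}''+b^{\ppi_{n+1}}g_{n+1}'-cg_{n+1}=F^{\ppi_{n+1}}[V]-F[V].
\]
By \eqref{gap} the right side has modulus at most $\min\{ad_n,\frac12\kappa\sigma^2d_n^2\}$. As $a\le\beta$, Lemma \ref{interp} gives
\begin{equation}\label{drec}
d_{n+1}\le\frac{C_0}{\kappa}\,\eps_{n+1}+\min\Big\{\frac{d_n}{2},\ \frac{\kappa\sigma^2}{4\beta}\,d_n^2\Big\}.
\end{equation}
Hence $\{d_n\}$ is bounded and $\limsup d_n\le\frac12\limsup d_n$, so $d_n\to0$.

Finally, $1-V'$ and all the $1-v_n'$ take values in one bounded interval, on which $G(w,\cdot)$ is Lipschitz uniformly in $w$. Therefore $\sup_{w,x}|\ppi_{n+1}-\ppi^*|\le Cd_n\to0$, with $C$ independent of $n$.
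\end{proof}

The two recursions also give the rate.

\begin{cor}\label{rate}
In the setting of Theorem \ref{main}, let $N=\lceil2\kappa\|V-v_0\|\rceil$. Then
\[
\|V-v_{N+j}\|\le\frac{2}{\kappa}\,2^{-2^j},\qquad j\ge0 .
\]
Moreover, there are $C>0$ and $\eta\in(0,1)$ such that $\|V'-v_n'\|+\sup_{w,x}|\ppi_{n+1}-\ppi^*|\le C\eta^{2^n}$ for all $n$.
\end{cor}

\begin{proof}
For $t\ge1$ we have $\Phi(t)\le t-\frac12$. Since $\eps_n$ is nonincreasing, $\eps_N>1$ would imply $\eps_N\le\eps_0-N/2\le0$. So $\eps_N\le1$. Also $\Phi(t)\le t^2/2$, whence $\eps_{n+1}/2\le(\eps_n/2)^2$, and the first claim follows.

By \eqref{drec} and $\eps_{n+1}\le\eps_n^2/2$, the numbers $s_n=\eps_n+d_n$ satisfy $s_{n+1}\le Ks_n^2$ for some $K>0$. Since $s_n\to0$, there is $m$ with $Ks_m\le\frac12$. Then $Ks_n\le2^{-2^{n-m}}$ for $n\ge m$, which gives the second claim with $\eta=2^{-2^{-m}}$.
\end{proof}

\begin{rem}
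(i) The map $\Phi$ is Newton's iteration for the equation $e^t=1$. Thus Theorem \ref{improve} says that Newton's method for the HJB equation converges at least as fast as Newton's method for this scalar equation. Neither $\mu$ nor $c$ enters the comparison.

(ii) The constant $\mu$ may be replaced by a bounded Lipschitz function $\mu(x)$, with $\beta=\|\mu\|+a$. Lemma \ref{gibbs} holds at each fixed $x$, and Lemma \ref{shoot} already allows $H$ to depend on $x$. So Proposition \ref{verif} and the results of this section hold with the same proofs. Unbounded drifts, such as the one tested numerically in \cite[\S6]{BGMW}, are not covered.
\end{rem}

\section{Appendix}

\subsection{Proof of Proposition \ref{shape}}

We have $f(0)>\lambda\ln a$, so $f(0)>0$ when $a\ge1$. As in the appendix of \cite{BGMW}, we differentiate the HJB equation, which is legitimate because $f$ is smooth. With $p=V'$ and $m(x)=\exp\big(\frac{2}{\sigma^2}\int_0^xf'(p(y))\,dy\big)$ this gives
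\[
(mp')'=\frac{2c}{\sigma^2}\,mp,\qquad\text{and hence}\qquad (mpp')'=m\Big(|p'|^2+\frac{2c}{\sigma^2}\,p^2\Big)\ge0 .
\]
If $pp'>0$ at some point, then $p^2$ is positive and increasing from there on, which contradicts the boundedness of $V$. So $mpp'$ is nonpositive and nondecreasing. If it vanished at some $x_0$, it would vanish on $[x_0,\infty)$, and so would $p$, by the second identity. Uniqueness for the first (linear) equation would give $p\equiv0$, hence $V\equiv0$ and $f(0)=0$, a contradiction. Therefore $pp'<0$ on $\R_+$.

It follows that $p$ has a constant sign and that $|p|$ decreases. Since $V$ is bounded, $p(x)\to0$ and $V(x)$ tends to a limit $\ell$ as $x\to\infty$. By the HJB equation $\frac12\sigma^2V''(x)\to c\ell-f(0)$, and this limit is zero because $V'$ is bounded. Thus $\ell=f(0)/c>0=V(0)$, so that $p>0$ and $p'<0$. \qed

\end{document}
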